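# Simultaneous Optimization by One Weighted Average: A Short Proof for Concave Profits or Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel and Meyerson characterized the nonnegative vectors that are $\alpha$-approximate, for a given $\alpha\ge1$, for every objective in either of two classes:

1. symmetric concave profits, and
2. symmetric convex costs, where the factor $\alpha$ scales the argument.

In both classes the functions are non-decreasing and vanish at the origin. The theorem says that it is enough to test the sums of the $j$ smallest coordinates in the first case, and of the $j$ largest in the second.

We give a short, self-contained proof. To compare $x$ with a competitor $y$, we average $y$ with copies of $x$ in which two neighboring coordinates are exchanged, using explicit weights. Concavity then gives an inequality with $U(x)$ on both sides, and cancellation finishes the argument. It needs no induction, separating hyperplane, subgradient or limit.

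We also give a telescoping proof of their logarithmic existence theorem for convex sets of nonnegative allocations on which the prefix sums attain their maxima. When the best max-min value is positive, it gives the factor $1+\ln\rho$, where $\rho$ is the ratio of the best average allocation to that value. No smaller function of $\rho$ works in all dimensions.

**Keywords:** majorization, fairness, simultaneous approximation, load balancing, concave functions

## 1 Introduction

**Simultaneous Optimization:** Let $F\subseteq\mathbb R_+^n$ be a nonempty set of feasible vectors. The coordinates may be allocations to $n$ users or loads on $n$ machines. We want one member of $F$ that does well under every reasonable objective. Following Goel and Meyerson [5], consider functions $\mathbb R_+^n\to\mathbb R$ that are symmetric, non-decreasing in each coordinate, and zero at the origin. The concave ones are *canonical utility functions* and the convex ones are *canonical congestion functions*. Fix $\alpha\ge1$.

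**Definition 1** *For resource allocation, $x\in F$ is a simultaneous $\alpha$-approximation when every canonical utility function $U$ and every $y\in F$ satisfy $U(x)\ge U(y)/\alpha$.*

**Definition 2** *For load balancing, $x\in F$ is a simultaneous $\alpha$-approximation when every canonical congestion function $C$ and every $y\in F$ satisfy $C(x/\alpha)\le C(y)$.*

The main theorem of [5], stated there as theorems 2.2 and 2.3, replaces each of these infinite families of objectives by $n$ functions. Its substance is that $U(x)\ge U(y)$ whenever the prefix sums of sorted $x$ are at least those of sorted $y$.

**Our results:** We prove the main theorem and its logarithmic companion from the definitions. No cited result is used in any proof.

1. **Equivalence:** Section 2 proves both halves of the main theorem, for arbitrary $F$ and with no continuity assumption. The idea is visible in an example. For $x=(2,3,4)$ and $y=(1,2,6)$,
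$$4\,(2,3,4)=(1,2,6)+(3,2,4)+2\,(2,4,3).$$
The last two vectors are rearrangements of $x$. Hence $4U(x)\ge U(y)+3U(x)$, which is $U(x)\ge U(y)$. In general, each weight is a difference of prefix sums divided by a gap between neighboring coordinates of $x$.

2. **Existence:** Section 3 treats convex $F$ on which the prefix sums attain their maxima. One telescoping sum gives both existence theorems of [5] (theorems 3.6 and 3.7 there). The constant in the logarithmic bound is the best possible as the dimension grows.

The algorithmic and distributional results of [5] are not treated here.

**Related Work:** Approximate majorization was introduced by Goel, Meyerson and Plotkin [6]. For recent uses of the main theorem, see [3, 8]. The underlying inequality, lemma 2.1 below, is classical [10, chapter 3]; our contribution is its proof. We know of three standard routes to it.

- *Transfers.* Hardy, Littlewood and Pólya [9] pass between two vectors of equal sum by a sequence of two-coordinate transfers. This is an induction, in which each step must be shown to preserve majorization and to make progress. Unequal sums require an intermediate vector as well. The proof in [5] cites the equal-sum theorem and asserts that the intermediate vector exists.
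- *Separation.* Rado's theorem [11] places $x$ in the convex hull of the permutations of $y$. A recent short treatment is that of Bourin and Zhang [2, proposition 4.2 and corollary 4.3]. It combines a separating hyperplane, the rearrangement inequality, summation by parts, and a reduction to equal sums.
- *Subgradients.* One can take a supporting linear function, order its coefficients by symmetry, and sum by parts. Chakrabarty and Swamy [3] use ordered subgradients for norms. Utilities need a further argument at the boundary, where $\sum_i\sqrt{x_i}$ has no supergradient and where a canonical utility can even be discontinuous.

The proof below needs only the definition of concavity, applied twice, and one evaluation of partial sums. The saving comes from allowing rearrangements of $x$ itself in the average, where the hull arguments use only rearrangements of $y$.

The ingredients have precedents. Expanding $x-y$ in the vectors $e_j-e_{j+1}$ is the usual description of the dominance order by simple roots [12], and it is dual to the summation by parts above. When the sums are equal and $x$ has distinct coordinates, our identity reads $y=(I+L)x$ for a weighted path Laplacian $L$, so that $I+L$ is an M-matrix. Chao and Wong [4] applied M-matrices to majorization. We have not been able to consult their paper, and we claim no priority for this identity. Our argument neither inverts $I+L$ nor decomposes its inverse into permutations, and it allows ties and unequal sums.

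In section 3, the idea of mixing prefix optimizers is from [5]. The weights are those familiar from online booking [1]. Goel, Meyerson and Weber [7] also give a logarithmic bound for convex feasible sets.

## 2 Approximate Majorization and the Equivalence Theorems

For $x\in\mathbb R^n$ and $1\le j\le n$, let
$$P_j(x)=\min_{|I|=j}\sum_{i\in I}x_i,\qquad S_j(x)=\max_{|I|=j}\sum_{i\in I}x_i .$$
These are the sums of the $j$ smallest and the $j$ largest coordinates. The formulas show that, on $\mathbb R_+^n$, $P_j$ is a canonical utility function and $S_j$ is a canonical congestion function. Both are positively homogeneous, and $P_j(-x)=-S_j(x)$. Inequalities between vectors are coordinatewise.

**Definition 3** *A vector $x\in F$ is globally $\alpha$-fair if $\alpha P_j(x)\ge P_j(y)$ for all $j$ and all $y\in F$. It is globally $\alpha$-balanced if $S_j(x)\le\alpha S_j(y)$ for all $j$ and all $y\in F$.*

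One lemma serves for both notions.

**Lemma 2.1** *Let $D$ be $\mathbb R_+^n$ or $-\mathbb R_+^n$, and let $U:D\to\mathbb R$ be symmetric, concave and non-decreasing. If $x,y\in D$ and $P_j(x)\ge P_j(y)$ for all $j$, then $U(x)\ge U(y)$.*

**Proof:** By symmetry, assume that $x$ and $y$ are sorted in non-decreasing order. Let $J=\{j<n: x_j<x_{j+1}\}$. For $j\in J$, let $x^j$ be $x$ with coordinates $j$ and $j+1$ exchanged, and put
$$c_j=\frac{P_j(x)-P_j(y)}{x_{j+1}-x_j}\ge0,\qquad c=\sum_{j\in J}c_j,\qquad v=\frac{y+\sum_{j\in J}c_jx^j}{1+c}.$$

Exchange $j$ raises the sum of the first $j$ coordinates by $x_{j+1}-x_j$ and changes no other partial sum. So the first $k$ coordinates of
$$(1+c)(v-x)=y-x+\sum_{j\in J}c_j(x^j-x)$$
sum to $0$ when $k\in J$, and to $P_n(y)-P_n(x)\le0$ when $k=n$.

Cutting after each index in $J$ divides the coordinates into blocks on which $x$ is constant. We have just seen that $v-x$ has sum at most $0$ on every block. Let $\bar v$ be the average of $v$ over all permutations within the blocks. This replaces each coordinate of $v$ by its block mean, so $\bar v\le x$. Monotonicity, followed by two uses of concavity and symmetry, gives
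$$U(x)\ge U(\bar v)\ge U(v)\ge\frac{U(y)+c\,U(x)}{1+c}.$$
Multiply by $1+c$ and cancel $c\,U(x)$. ■

**Theorem 2.2** *Let $\alpha\ge1$. For resource allocation, the simultaneous $\alpha$-approximations in $F$ are exactly the globally $\alpha$-fair vectors.*

**Proof:** Taking $U=P_j$ in definition 1 shows that a simultaneous $\alpha$-approximation is globally $\alpha$-fair.

Conversely, let $x$ be globally $\alpha$-fair, let $y\in F$, and let $U$ be a canonical utility function. Then $P_j(x)\ge P_j(y/\alpha)$ for all $j$. By lemma 2.1 and concavity,
$$U(x)\ge U(y/\alpha)\ge\tfrac1\alpha U(y)+\left(1-\tfrac1\alpha\right)U(0)=U(y)/\alpha.\qquad■$$

**Theorem 2.3** *Let $\alpha\ge1$. For load balancing, the simultaneous $\alpha$-approximations in $F$ are exactly the globally $\alpha$-balanced vectors.*

**Proof:** Taking $C=S_j$ in definition 2 shows that a simultaneous $\alpha$-approximation is globally $\alpha$-balanced.

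Conversely, let $x$ be globally $\alpha$-balanced, let $y\in F$, and let $C$ be a canonical congestion function. Then $P_j(-x/\alpha)\ge P_j(-y)$ for all $j$. The function $U(w)=-C(-w)$ is symmetric, concave and non-decreasing on $-\mathbb R_+^n$. Lemma 2.1 gives $-C(x/\alpha)\ge-C(y)$. ■

This completes the proof of the main theorem.

One example in [5], the queueing delay $\sum_i x_i/(1-x_i)$, is naturally read as $+\infty$ once a load reaches $1$. The cancellation in lemma 2.1 needs finite values, but the infinite case follows from the finite one. We replace $C$ by a finite function, in the spirit of the reduction to norms in [3].

**Corollary 2.4** *Theorem 2.3 remains true if canonical congestion functions may take the value $+\infty$.*

**Proof:** The functions $S_j$ are still in the class, so only the converse needs proof. Let $x$ be globally $\alpha$-balanced and let $y\in F$. Let $H$ be the convex hull of the permutations of $y$, and define
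$$G(w)=\min_{h\in H}\sum_i\max(w_i-h_i,0).$$
Since $H$ is a compact, convex, symmetric subset of $\mathbb R_+^n$, the minimum is attained and $G$ is a finite canonical congestion function. Theorem 2.3 gives $G(x/\alpha)\le G(y)=0$, so $x/\alpha\le h$ for some $h\in H$. Hence $C(x/\alpha)\le C(h)\le C(y)$ for every symmetric, convex, non-decreasing $C$, finite or not. ■

## 3 Existential Bounds for Convex Programs

As in [5], assume now that $F\subseteq\mathbb R_+^n$ is convex and that each maximum $P_j^*=\max_{y\in F}P_j(y)$ is attained. When $P_1^*>0$, the *inherent imbalance* of $F$ is $\rho=P_n^*/(nP_1^*)$.

The argument in [5] selects prefix optimizers by a doubling rule and averages them equally. Unequal weights make the selection unnecessary.

**Theorem 3.1** *Under these assumptions, $F$ contains a globally $\alpha$-fair vector with $1\le\alpha\le n$. If $P_1^*>0$, it can be chosen so that also $\alpha\le1+\ln\rho$.*

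**Proof:** Let $z^j\in F$ maximize $P_j$, and put $a_j=P_j^*/j$ and $a_0=0$. For any $z$, the mean $P_j(z)/j$ of the $j$ smallest coordinates is non-decreasing in $j$. Hence $P_k(z^j)/k\ge a_j$ for $j\le k$, and in particular $a_0\le a_1\le\dots\le a_n$.

Put $w_j=1-a_{j-1}/a_j$, with $w_j=1$ if $a_j=0$. Then $0\le w_j\le1$, $w_1=1$, and $w_ja_j=a_j-a_{j-1}$. Define
$$\alpha=\sum_{j=1}^n w_j\in[1,n],\qquad x=\frac1\alpha\sum_{j=1}^n w_jz^j\in F.$$
Since $P_k$ is concave and nonnegative,
$$\frac{\alpha P_k(x)}{k}\ge\sum_{j\le k}w_j\frac{P_k(z^j)}{k}\ge\sum_{j\le k}(a_j-a_{j-1})=\frac{P_k^*}{k}.$$
So $x$ is globally $\alpha$-fair. If $a_1>0$, then $w_j\le\ln(a_j/a_{j-1})$ for $j\ge2$, and therefore $\alpha\le1+\ln(a_n/a_1)=1+\ln\rho$. ■

By theorem 2.2, this $x$ is within a factor $\alpha$ of optimal for every canonical utility function. The next result, proved in appendix A, shows that the dependence on $\rho$ is exact.

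**Theorem 3.2** *For every $\rho>1$ and every $\alpha$ with $1\le\alpha<1+\ln\rho$, there are a dimension $n$ and a polytope $F\subseteq\mathbb R_+^n$ of inherent imbalance $\rho$ that contains no globally $\alpha$-fair vector.*

## References

[1] M. O. Ball and M. Queyranne. Toward robust revenue management: competitive analysis of online booking. *Operations Research*, 57(4):950–963, 2009.

[2] J.-C. Bourin and T. Zhang. Matrix triangle inequalities: past, present, and future. arXiv:2610.30538, 2026.

[3] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. arXiv:1811.05022, 2018.

[4] K.-M. Chao and C. S. Wong. Applications of M-matrices to majorization. *Linear Algebra and its Applications*, 169, 1992.

[5] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. Technical report CMU-CS-02-203, Carnegie Mellon University, 2002.

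[6] A. Goel, A. Meyerson, and S. Plotkin. Approximate majorization and fair online load balancing. *ACM-SIAM Symposium on Discrete Algorithms*, 2001.

[7] A. Goel, A. Meyerson, and T. A. Weber. Fair welfare maximization. *Economic Theory*, 41:465–494, 2009.

[8] S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230, 2023.

[9] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[10] A. W. Marshall and I. Olkin. *Inequalities: Theory of Majorization and Its Applications*. Academic Press, 1979.

[11] R. Rado. An inequality. *Journal of the London Mathematical Society*, 27:1–6, 1952.

[12] J. R. Stembridge. The partial order of dominant weights. *Advances in Mathematics*, 136, 1998.

## A Proof of theorem 3.2

Since $m(1-\rho^{-1/m})\to\ln\rho$, we can choose integers $m\ge1$ and then $N\ge2$ so that $r=\rho^{1/m}$ and $\theta=1-1/N$ satisfy
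$$\theta r\ge1\qquad\text{and}\qquad\theta\bigl(1+m(1-1/r)\bigr)>\alpha .$$
Let $n=N^m$, and let $z^0$ be the all-ones vector. For $1\le k\le m$, let $z^k$ be $0$ in its first $N^{k-1}$ coordinates and $r^k/\theta$ in the rest. Let $F$ be the convex hull of $z^0,\dots,z^m$. Every vector in $F$ is sorted, and $P_{N^k}(z^k)=N^kr^k$ for $0\le k\le m$.

The first coordinate is at most $1$ on $F$, with equality at $z^0$, so $P_1^*=1$. The mean coordinate of $z^m$ is $\rho$. That of any other $z^k$ is at most $r^{m-1}/\theta\le\rho$. Thus $F$ has inherent imbalance $\rho$.

Suppose a convex combination $x=\sum_l\lambda_lz^l$ is globally $\alpha$-fair. Each of its first $N^k$ coordinates is at most $\theta^{-1}\sum_{l\le k}\lambda_lr^l$. Comparing $P_{N^k}(x)$ with $P_{N^k}(z^k)$ gives
$$\alpha\sum_{l\le k}\lambda_lr^l\ge\theta r^k\qquad(0\le k\le m).$$
Multiply inequality $k$ by $r^{-k}-r^{-k-1}$ for $k<m$, multiply the last one by $r^{-m}$, and add. The left side telescopes to $\alpha\sum_l\lambda_l=\alpha$. The right side is $\theta\bigl(1+m(1-1/r)\bigr)>\alpha$, a contradiction. ■
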